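# The Price of Online Design in Over-the-Air Federated Learning Under Random Blockage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-term designs for over-the-air federated learning (FL) are either offline, with a preview of the channel, or online. This paper determines what the preview is worth when the transceivers are arbitrary. We consider $K$ devices with isotropic quadratic losses, a single-antenna Gaussian uplink with long-term signal-to-noise ratio $P$, and links that are blocked independently with probability $p$ in each round. Each device sees its own link $\rho$ rounds ahead. A controller sees all links and broadcasts $b$ nats per round, including the configuration of any intelligent reflecting surface (IRS). Put $K_b=\max\{2,K/(1+b)\}$. We study the best exponential rate at which the optimality gap decays with high probability. Without feedback of the received signal, the online rate is
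$$(1+o(1))\,\ln\frac1p\,\Big(1+\frac{\ln P}{\ln K_b}\Big)$$
for fixed $p$ as $K_b,P\to\infty$. Thus, at any fixed power, the rate is asymptotically at most $\ln(1/p)$ as $K_b\to\infty$. For $p\le1/2$ and $P\ge2$, we determine the rate for every $K$, $b$ and $\rho$ up to universal constants: lookahead multiplies the online rate by $\rho+1$, until the rate reaches $\ln P$. In the same range, an ideal downlink improves the online rate by at most a universal factor.

## I. Introduction

Federated learning trains a shared model from data that stay on edge devices, and its main communication task is to add the devices' updates. Over-the-air computation (AirComp) lets the wireless channel perform this addition [1], [2]. Its weakness is that a sum needs a contribution from every device, while in a large network some links are always poor.

Long-term design addresses this weakness by planning across rounds [3], [4]. Zhao, Wu, Chen, Wu and Poor [5] apply it to IRS-assisted FL. They minimize an upper bound on the final optimality gap under long-term energy budgets, both offline with $\rho$ rounds of channel state information (CSI) and online. In their experiments the online design is close to the offline one, and a large IRS compensates for missing lookahead. A small gap between causal and noncausal designs is also reported in [6]. These comparisons concern particular linear transceivers. They leave open whether the best online scheme is close to the best offline scheme.

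For message transmission over memoryless fading channels with receiver CSI, future CSI adds no capacity beyond that given by current CSI [7], [8]. Less is known about computation. Khisti, Hern and Narayanan [9] bound the modulo-sum capacity of a two-user erasure channel, and obtain their converse by revealing part of the state sequence to the transmitters. Jeon and Jung [10] obtain a computation rate that does not vanish with the number of devices, by scheduling subsets from global CSI. In multi-slot AirComp [11], each device chooses a slot according to its own gain. Lookahead is known to help in control over erasure links [12] and in queueing [13]. To the best of our knowledge, no earlier converse determines its value for aggregation with arbitrary codes.

This paper answers the question for random blockage, the impairment that IRSs are often deployed to repair. The losses are isotropic quadratics and the receiver has one antenna. The main contributions are as follows.

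- We determine the optimal online convergence exponent without output feedback, including its leading constant, as $K_b,P\to\infty$. The converse covers nonlinear codes of any length and any allocation of energy over time.
- For $p\le1/2$ and $P\ge2$, again without output feedback, we determine the exponent up to universal constants for every lookahead, control rate and network size. The window $\rho+1$ needed for offline-order performance has order $1+\ln\min\{K_b,P\}/\ln(1/p)$.
- In the same range, we prove that the online law survives, up to a universal factor, when all past received signals and all past CSI are broadcast for free. This covers iterative FL algorithms with an ideal downlink.

The remainder of this paper is organized as follows. Section II gives the model, and Section III states the convergence results. Section IV presents the online and offline schemes. Section V discusses IRSs, and Section VI concludes. Proofs are in the appendices.

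*Notation:* Information is measured in nats. $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, and $H_2$ is the binary entropy function. A superscript $t$ denotes a sequence up to round $t$. For a set $\mathcal A$ of devices, $W_{\mathcal A}=(W_k)_{k\in\mathcal A}$.

## II. System Model

### A. Federated Learning Procedure

There are $K\ge2$ devices and a base station (BS). Device $k$ holds $\mathbf v_k\in[-\frac12,\frac12]^d$ and has loss $F_k(\mathbf w)=\frac12\|\mathbf w-\mathbf v_k\|^2$. The global loss is $F=\frac1K\sum_kF_k$, so the optimality gap is
$$F(\mathbf w)-F(\mathbf w^*)=\frac12\Big\|\mathbf w-\frac1K\sum_k\mathbf v_k\Big\|^2 .$$
These losses satisfy the smoothness and Polyak–Łojasiewicz assumptions of [5] with both constants equal to one. Our converses therefore apply to every class of losses that contains them. Achievability is claimed only for these losses.

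### B. Over-the-Air Aggregation

Training lasts $T$ rounds, each with $d$ real channel uses. The link states $S_{k,t}\in\{0,1\}$ are independent, and link $k$ is *blocked* ($S_{k,t}=0$) with probability $p\in(0,1)$. Put $q=1-p$, and set $S_{k,t}=0$ for $t>T$. The BS receives
$$Y_t=\sum_{k=1}^K X_{k,t}+Z_t,\qquad X_{k,t}=0\ \text{ if }S_{k,t}=0, \tag{1}$$
where the $Z_t\sim\mathcal N(0,\mathbf I_d)$ are independent. For every choice of data, each device obeys the long-term energy constraint
$$\sum_{t=1}^T\mathbb E\|X_{k,t}\|^2\le TdP. \tag{2}$$

All parties share a random seed $R$, independent of the data, states and noise. A scheme with *lookahead* $\rho\ge0$ and *control rate* $b\ge0$ has three parts.

1. A controller broadcasts discrete messages $C_t$. Each is a function of $R$ and of the states $S^{t+\rho}$ of all links, and $H(C^T\mid R)\le bT$.
2. Device $k$ sends an arbitrary function $X_{k,t}$ of $(\mathbf v_k,S_k^{t+\rho},C^t,R)$.
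3. The BS outputs an arbitrary function $\hat{\mathbf w}$ of $(Y^T,S^T,R)$.

The scheme is *online* if $\rho=0$. The case $b=0$ is local CSI at the devices, and $b\ge KH_2(p)$ allows global CSI.

An *interactive* online scheme also has an ideal downlink: both $X_{k,t}$ and $C_t$ may depend on $(Y^{t-1},S^{t-1})$. Only information about the current states is charged. That is, we require $\sum_tH(C_t\mid R,S^{t-1},Y^{t-1})\le bT$ for every choice of data.

An exponent $E$ is *achievable* if there are schemes with
$$\sup_{\mathbf v_1,\dots,\mathbf v_K}\Pr\big\{F(\hat{\mathbf w})-F(\mathbf w^*)>e^{-ET}\big\}\to0\quad\text{as }T\to\infty .$$
Let $E_\rho$ be the supremum of achievable exponents with lookahead $\rho$. Let $E_{\rm int}$ be the supremum for interactive online schemes. In these definitions $T\to\infty$ with all other parameters fixed. Finally, put
$$K_b=\max\Big\{2,\frac K{1+b}\Big\}.$$

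## III. Convergence Analysis

### A. Online Design

**Theorem 1 (Online exponent).** Fix $p\in(0,1)$. If $K_b\to\infty$ and $P\to\infty$, at any relative speed and for any $d$, then
$$E_0=(1+o(1))\,\ln\frac1p\,\Big(1+\frac{\ln P}{\ln K_b}\Big). \tag{3}$$
The upper bound in (3) needs only $K_b\to\infty$ and is uniform in $P\ge1$.

*Proof.* See Appendix D. ∎

For fixed $P$ and $b=o(K)$, the exponent of a large network is therefore at most $\ln(1/p)+o(1)$. This ceiling does not come from the rare event that some device is blocked throughout training. Since $T\to\infty$ first, every device has about $qT$ usable rounds with high probability. The difficulty is that a device does not know in advance which rounds these are.

The value $\ln(1/p)$ is twice the second-moment control capacity of an erasure actuator [14]. No moment of the error is constrained here. The same constant arises from the need to serve many devices at once.

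### B. Design With Lookahead

Define
$$\Psi_\rho=\min\Big\{\ln P,\ (\rho+1)\ln\frac1p\,\Big(1+\frac{\ln P}{\ln K_b}\Big)\Big\}.$$

**Theorem 2 (Value of lookahead).** There are universal constants $c_1,c_2>0$ such that, for all $p\le1/2$, $P\ge2$, $K\ge2$, $b\ge0$, $\rho\ge0$ and $d\ge1$,
$$c_1\Psi_\rho\le E_\rho\le c_2\Psi_\rho .$$

*Proof.* See Appendix D. ∎

The converses of both theorems follow from one bound.

**Proposition 1.** Let $n,j,\ell$ be positive integers with $n+j\le K$. Put $\Lambda=\ln(e+nP)$ if $\rho=0$, and $\Lambda=\ln(e+nP+j^2\ell^2P)$ if $\rho\ge1$. Then
$$E_\rho\sum_{i=0}^{\ell-1}\big[1-(1-p^i)^j\big]\le\Lambda\Big[2\rho+1+\frac j{qn}+(\rho+1)\,\ell\sqrt{\frac{b(n+j)}K}\Big]. \tag{4}$$

*Proof.* See Appendix B. ∎

The proof silences a small group of devices after round $t$. It then measures how much the received signal and the true sum together reveal about the group. This amount starts large and must end small. Its decrease in one round is bounded by a difference between the group and its blocked members. Those members form a $p$-thinning of the group, so the differences telescope over groups of sizes $j,pj,p^2j,\dots$.

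### C. Online Design With an Ideal Downlink

**Theorem 3 (Interactive schemes).** There is a universal constant $c_3$ such that, for all $p\le1/2$, $P\ge2$, $K\ge2$, $b\ge0$ and $d\ge1$,
$$c_1\Psi_0\le E_0\le E_{\rm int}\le c_3\Psi_0 .$$

*Proof.* See Appendix E. ∎

For example, fix $p\le 1/2$, $b=0$ and $K\ge P$. Every interactive online scheme then has a bounded exponent as $P\to\infty$. A scheme with $O(\ln P)$ rounds of lookahead and no downlink has an exponent of order $\ln P$.

## IV. Proposed Algorithms for Online and Offline Design

It suffices to treat $d=1$. Parallel copies of a scalar scheme with the same seed use the same control messages, so they need no extra control rate.

### A. Online Design

The scheme has parameters $a>1$, $s>0$ and an integer $r\ge1$. In this subsection, $T$ is the length of the first phase and is a multiple of $r$. Define step sizes $\Delta_t=2^{-\lfloor t\log_2a\rfloor}$. Then $\Delta_{t-u}/\Delta_t$ is an integer that is at most $2a^u$.

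*1) Refinement phase ($T$ rounds).* Device $k$ keeps a residual, initially $v_k$. In an unblocked round $t$, let $u$ be the time since its previous unblocked round, where round $0$ counts as unblocked. The device rounds its residual to the nearest multiple $\zeta\Delta_t$ and subtracts that multiple. The old residual had magnitude at most $\Delta_{t-u}/2$, so
$$|\zeta|\le\Delta_{t-u}/\Delta_t\le2a^u. \tag{5}$$
If $u\le r$, the device transmits $s\zeta$. Otherwise it stays silent and *defers* $\zeta\Delta_t$. This is a form of error feedback [15].

Divide the rounds into frames $((i-1)r,ir]$. By (5), a deferred value can be written as $\sum_i\zeta'_i\Delta_{ir}$. The sum runs over the frames that meet $(t-u,t]$, and the $\zeta'_i$ are integers with $|\zeta_i'|\le2a^r$. A frame meets at most two such intervals, since they are disjoint and longer than $r$. Hence everything deferred by device $k$ equals $\sum_i\zeta'_{k,i}\Delta_{ir}$, with integer *frame digits* $|\zeta'_{k,i}|\le4a^r$.

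Call a device *overdue* in frame $i$ if it has $r$ consecutive blocked rounds within $((i-2)r,(i+1)r]\cap[1,T]$. Only overdue devices can have a nonzero frame digit. The probability of being overdue is at most
$$\delta=3rp^r .$$
Except in the two end frames, it has a common value $\delta_0$.

*2) Recovery phase ($T/r$ rounds).* If $b\le1$, this phase is idle. If $b>1$, the controller first announces the overdue set of every frame. In each round it then selects every unblocked device independently with probability $\delta_0/q$ and announces the selected set. If some unserved frame has exactly this overdue set, the selected devices send $s\zeta'_{k,i}$ for the first such frame. Waiting for a matching channel state is an idea used in [10], [16].

*3) Correction phase.* The BS estimates each sum of digits by rounding the corresponding $Y_t/s$, and uses zero for unserved frames. Each device computes a common random linear hash of its digit vector modulo a prime, in the manner of Körner and Marton [17]. The hash values are added exactly by a nearly optimal online scheme. The BS uses their sum to correct its estimates.

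**Proposition 2.** Let $\lambda\ge3$. Put $\eta_s=\mathbb E\ln(1+|\mathrm{round}(Z/s)|)$ for $Z\sim\mathcal N(0,1)$. Suppose that
$$52s^2\sum_{u=1}^rp^{u-1}a^{2u}\le P,\qquad \delta\le\min\{q,\tfrac12\},\qquad 2K_bH_2(\delta)\le1. \tag{6}$$
Then
$$E_0\ge\frac{2r}{r+1}(\ln a-\psi),\qquad \psi=2\lambda\big[\eta_s+K_b\delta\ln(5a)\big]+2^{3-\lambda}. \tag{7}$$

*Proof.* See Appendix C. ∎

**Remark 1.** The "later-is-better" principle of [3], [5] gives more resources to later rounds. In the refinement phase, the power bound instead grows with the age of the current outage and does not depend on the round index. By Theorem 1, no allocation of energy over time improves the exponent to first order.

### B. Offline Design With Lookahead

Let $L=\rho+1\ge8$ and $m=\lfloor L/8\rfloor$. The BS multiplies each block of $L$ outputs by a fixed $m\times L$ matrix $\mathbf H$. At the start of a block, each device knows its own states throughout the block. If at least $L/4$ rounds are unblocked, it chooses inputs $\mathbf x$ on those rounds so that $\mathbf H\mathbf x$ is any desired vector. This creates $m$ virtual channels that are rarely blocked, and the online scheme runs on them.

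**Proposition 3.** There is a universal $\kappa\in(0,1)$ with the following property. For $p\le1/2$ and $L\ge8$, there is $p'\in(0,p^{L/6}]$ such that, for $d=1$ and the same $K$ and $b$,
$$E_\rho(p,P)\ge\tfrac1{16}\,E_0(p',\kappa^2P).$$

*Proof.* See Appendix C. ∎

## V. Implications for IRS-Assisted Systems

Suppose each device has a direct path and paths through $N_s$ surfaces. Let these paths be blocked independently with probability $p_0\le1/2$. A link is blocked when all its paths are, so $p=p_0^{N_s+1}$. Assume that devices know their own gains over the lookahead window. Assume also that the power gain of an unblocked link is at most $g_2$ for every IRS configuration, and at least $g_1>0$ for some fixed configuration.

The achievability results then hold with power $g_1P$, by channel inversion. The converses hold with power $g_2P$. To see this, let $X_{k,t}$ be the received contribution, and include the IRS configuration in $C_t$. Include in $R$ the small-scale fading and the set of paths that each link would have if it were unblocked.

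For fixed $g_1,g_2$ and large $P$, Theorem 2 gives
$$E_\rho=\Theta\Big(\ln P\cdot\min\Big\{1,\frac{(\rho+1)(N_s+1)\ln(1/p_0)}{\ln\min\{K_b,P\}}\Big\}\Big).$$

This gives a precise form, under blockage, to the observation in [5] that IRSs can replace lookahead. Independent paths and lookahead enter through their product. Array gain enters only through $\ln P$, and adaptive configuration only through $\ln K_b$. A single surface with bounded gain and $o(K)$ control nats per round therefore cannot remove the online ceiling of a large network.

## VI. Conclusion

Under independent blockage, online AirComp can converge more slowly than offline AirComp by an unbounded factor. For isotropic quadratic losses, we found the online exponent without output feedback to first order. For $p\le1/2$ and $P\ge2$, we also found the value of lookahead up to universal constants, and showed that an ideal downlink does not remove the loss. The leading constants with lookahead or feedback remain undetermined. The results do not cover lookahead combined with feedback, multi-antenna receivers, or fading that never blocks a link completely.

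## Appendix A: Preliminaries for the Converses

Let $E>0$ be achievable, and put $N=\lfloor e^{ET/2}/(4K)\rfloor$. Take the $W_k$ independent and uniform on $\{0,\dots,N-1\}^d$. Set $\mathbf v_k=W_k/N-\frac12\mathbf 1$ and $U=\sum_kW_k$.

A gap of at most $e^{-ET}$ locates $U$ within distance $\sqrt2/4$, and so determines it. Fano's inequality gives
$$\mu:=d\ln N=\frac{dET}2-O(1),\qquad H(U)\le\mu+O(1),\qquad H(U\mid Y^T,S^T,R)=o(T). \tag{8}$$
Reveal $W_2,\dots,W_K$ to the BS. Then (2) and the Gaussian entropy bound give $\mu-o(T)\le\frac{Td}2\ln(1+P)$. Hence, with or without interaction,
$$E\le\ln(1+P). \tag{9}$$

**Lemma 1.**

(a) Let $A_1,\dots,A_K$ be discrete and independent given $V$. Let $\mathcal I$ be an independent uniform subset of size $m$. Then $I(A_{\mathcal I};C\mid V,\mathcal I)\le\frac mKH(C\mid V)$.

(b) Suppose $0\le\phi_t(\cdot,\Omega_t)\le\Gamma_t(\Omega_t)$, and let $\tilde A_t$ be a copy of $A_t$ independent of $\Omega_t$. Then
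$$\sum_t\big|\mathbb E\phi_t(A_t,\Omega_t)-\mathbb E\phi_t(\tilde A_t,\Omega_t)\big|\le\Big(\sum_t\mathbb E\Gamma_t^2\Big)^{1/2}\Big(\sum_tI(A_t;\Omega_t)\Big)^{1/2}.$$

(c) If $\sigma_t\ge0$ and $\sum_{t\le T}\mathbb E\sigma_t\le T\sigma$, then $\sum_{t\le T}\mathbb E\ln^2(1+\sigma_t)\le T\ln^2(e+\sigma)$.

*Proof.* For (a), Han's inequality [18] gives $H(A_{\mathcal I}\mid C,V,\mathcal I)\ge\frac mKH(A_1,\dots,A_K\mid C,V)$. Without the conditioning on $C$, this holds with equality. Subtracting gives the claim.

For (b), apply Pinsker's inequality given $\Omega_t$, and then Cauchy–Schwarz.

For (c), the function $\ln^2(e+x)$ is increasing and concave on $x\ge0$. ∎

## Appendix B: Proof of Proposition 1

Order the devices uniformly at random. Let $\mathcal B$ be the first $n$ devices and $\mathcal D$ the next $j$. State vectors of these sets are indexed by position in the order. Put $\mathcal A_0=\mathcal D$. Using fresh randomness, obtain $\mathcal A_{i+1}$ by keeping each member of $\mathcal A_i$ independently with probability $p$.

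Let $\Omega=(R,\text{order},S^T,C^T)$, which is independent of the data and noise. Information quantities involving the data are computed for fixed $\Omega$ and fixed sets, and $\mathbb E$ averages over these. For a set $\mathcal H$, put
$$U_{\mathcal H}=\sum_{k\in\mathcal H}W_k,\qquad Y_{\mathcal H}=\Big(\sum_{k\in\mathcal H}X_{k,\tau}+Z_\tau\Big)_{\tau\le T}.$$
If the data outside $\mathcal B$ are revealed, their contributions can be subtracted from $U$ and $Y^T$. Hence (8) gives
$$\mathbb EH(U_{\mathcal B}\mid Y_{\mathcal B})=o(T). \tag{10}$$

*Step 1: Hybrid inputs.* For $k\in\mathcal D$ and $0\le t\le T$, let $X_k^{(t)}$ be the sequence produced by encoder $k$ when its states after round $t$ are replaced by zeros. The values of $R$ and $C^T$ are left unchanged. On arguments that never occur, the encoder is defined to output zero.

If $\rho\ge1$, put $\theta=j\ell^2P$ and *clip* these sequences. That is, replace an input by zero whenever its covariance over $W_k$ has trace above $d\theta$. If $\rho=0$, do not clip, and put $\theta=0$.

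Let $\mathcal I_t=[t-\rho,t]\cap[1,T]$. The hybrid inputs have three properties.

- $X_k^{(t)}$ vanishes after round $t$.
- $X_k^{(t)}$ and $X_k^{(t-1)}$ agree outside $\mathcal I_t$, because an input before round $t-\rho$ does not depend on $S_{k,t}$.
- They agree everywhere if $S_{k,t}=0$.

For $\mathcal A\subseteq\mathcal D$, define
$$O_t(\mathcal A)=\Big(U_{\mathcal A\cup\mathcal B},\ Y_{\mathcal B}+\sum_{k\in\mathcal A}X_k^{(t)}\Big),\qquad M_t(\mathcal A)=I\big(W_{\mathcal A};O_t(\mathcal A)\big).$$
Also put
$$\sigma_\tau=\frac1d\sum_{k\in\mathcal B}\operatorname{tr}\operatorname{Cov}(X_{k,\tau}),\qquad \gamma_\tau=\frac d2\ln(1+\sigma_\tau+j\theta).$$
By (2) and Lemma 1(c),
$$\sum_\tau\mathbb E\gamma_\tau^2\le T(d\Lambda/2)^2. \tag{11}$$
Write $G=Td\Lambda/2$.

*Step 2: The initial value.* We have $O_0(\mathcal A)=(U_{\mathcal A}+U_{\mathcal B},Y_{\mathcal B})$. Therefore $M_0(\mathcal A)\ge H(U_{\mathcal A})-H(U_{\mathcal B}\mid Y_{\mathcal B})$. Since $H(U_{\mathcal A})\ge\mu$ for nonempty $\mathcal A$, (10) gives
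$$\mathbb EM_0(\mathcal A_i)\ge\mu\big[1-(1-p^i)^j\big]-o(T). \tag{12}$$

*Step 3: The final value.* Let $\Phi(\mathcal H)=I(W_{\mathcal H};U_{\mathcal H},Y_{\mathcal H})$. For disjoint sets, the chain rule gives
$$\Phi(\mathcal H\cup\mathcal A)-\Phi(\mathcal H)=I(W_{\mathcal A};U_{\mathcal H\cup\mathcal A},Y_{\mathcal H\cup\mathcal A}).$$
The right side does not increase when $\mathcal H$ grows, because independent terms are added to the observation. This is the Kaimanovich–Vershik argument [19].

Consequently, the average of $\Phi$ over sets of a given size is a concave function of that size, and it vanishes at zero. By (10) and the Gaussian entropy bound, $\mathbb E\Phi(\mathcal B)\le G+o(T)$. It follows that
$$\mathbb E\big[\Phi(\mathcal B\cup\mathcal A_i)-\Phi(\mathcal B)\big]\le\frac{jp^i}n\,G+o(T).$$
For $\rho=0$, the left side equals $\mathbb EM_T(\mathcal A_i)$.

For $\rho\ge1$, let $\mathcal E$ be the set of rounds in which the real input of some member of $\mathcal D$ is clipped. Markov's inequality gives $\mathbb E|\mathcal E|\le jTP/\theta=T/\ell^2$. Outside $\mathcal E$, the observation $O_T(\mathcal A_i)$ equals the unclipped one. The outputs in $\mathcal E$ add at most $\sum_{\tau\in\mathcal E}\gamma_\tau$ to the mutual information. By (11) and Cauchy–Schwarz, this sum has mean at most $G/\ell$.

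In both cases,
$$\sum_{i<\ell}\mathbb EM_T(\mathcal A_i)\le\Big(\frac j{qn}+\min\{\rho,1\}\Big)G+o(T). \tag{13}$$

*Step 4: One round.* Split $O_t(\mathcal A)$ into two parts. Let $O''_t(\mathcal A)$ be the outputs in $\mathcal I_t$. Let $O'(\mathcal A)$ be the remaining outputs together with $U_{\mathcal A\cup\mathcal B}$. Split $O_{t-1}(\mathcal A)$ along the same window. Its two parts are $O''_{t-1}(\mathcal A)$ and the same $O'(\mathcal A)$. Define
$$g_t(\mathcal A)=I\big(W_{\mathcal A};O''_{t-1}(\mathcal A)\mid O'(\mathcal A)\big).$$
Inputs of different devices are independent for fixed $\Omega$. The Gaussian entropy bound therefore gives
$$0\le g_t(\mathcal A)\le\Gamma_t:=\sum_{\tau\in\mathcal I_t}\gamma_\tau. \tag{14}$$
For $\rho=0$, this uses the fact that $X_k^{(t-1)}$ vanishes in round $t$.

Let $\mathcal A^\circ$ be the members of $\mathcal A$ that are blocked in round $t$. Then
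$$I\big(W_{\mathcal A};O''_t(\mathcal A)\mid O'(\mathcal A)\big)\ge I\big(W_{\mathcal A^\circ};O''_t(\mathcal A)\mid O'(\mathcal A),W_{\mathcal A\setminus\mathcal A^\circ}\big)=g_t(\mathcal A^\circ).$$
For the equality, subtract the contributions of $\mathcal A\setminus\mathcal A^\circ$. What remains is $O_t(\mathcal A^\circ)=O_{t-1}(\mathcal A^\circ)$, and this observation and $W_{\mathcal A^\circ}$ are jointly independent of the revealed data.

The term $I(W_{\mathcal A};O'(\mathcal A))$ is common to $M_{t-1}$ and $M_t$. Hence
$$M_{t-1}(\mathcal A)-M_t(\mathcal A)\le g_t(\mathcal A)-g_t(\mathcal A^\circ). \tag{15}$$

*Step 5: Telescoping.* The function $g_t(\cdot)$ and the bound $\Gamma_t$ depend on $\Omega$ only through
$$\Omega_t=(R,\text{order},C^T,S_{\mathcal B}^T,S_{\mathcal D}^{t-1}).$$
By independence of the states, the chain rule and Lemma 1(a),
$$\sum_tI(S_{\mathcal D,t};\Omega_t)=I(S_{\mathcal D}^T;C^T\mid R,\text{order},S_{\mathcal B}^T)\le\frac{n+j}K\,bT .$$
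If $S_{\mathcal D,t}$ is replaced by an independent copy, then $\mathcal A_i^\circ$ has the law of $\mathcal A_{i+1}$ given $\Omega_t$. Moreover, (11) gives $\sum_t\mathbb E\Gamma_t^2\le(\rho+1)^2G^2/T$. Lemma 1(b) now yields
$$\sum_t\mathbb Eg_t(\mathcal A_i^\circ)\ge\sum_t\mathbb Eg_t(\mathcal A_{i+1})-(\rho+1)G\sqrt{\frac{b(n+j)}K}.$$

Sum (15) over $t$ and over $\mathcal A=\mathcal A_0,\dots,\mathcal A_{\ell-1}$. The terms in $g_t$ telescope in $i$. By (14), they leave at most $\sum_t\mathbb E\Gamma_t\le(\rho+1)G$. Thus
$$\sum_{i<\ell}\mathbb E\big[M_0(\mathcal A_i)-M_T(\mathcal A_i)\big]\le(\rho+1)G\Big(1+\ell\sqrt{\frac{b(n+j)}K}\Big).$$
Insert (12) and (13), divide by $Td/2$, and let $T\to\infty$. This proves (4). ∎

## Appendix C: Proofs of Propositions 2 and 3

### A. Proof of Proposition 2

We take $d=1$. Time division with point-to-point codes gives $E_0>0$, and (9) gives $E_0<\infty$.

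*Energy.* A given round is unblocked with gap $u$ with probability at most $p^{u-1}$. By (5), the refinement phase uses expected energy at most $4s^2T\sum_{u\le r}p^{u-1}a^{2u}$. Each frame digit is sent at most once, so the recovery phase uses at most
$$(T/r)\,16s^2a^{2r}\delta=48s^2Tp^ra^{2r}.$$
By (6), the total is at most $TP$.

*Control.* If $b>1$, the controller announces $2T/r$ sets, each of entropy at most $KH_2(\delta)$. In this case $K\le2bK_b$, so (6) gives $KH_2(\delta)\le b$. The total is at most $b(T+T/r)$.

*Errors before correction.* Let $\boldsymbol\xi\in\mathbb Z^{T+T/r}$ be the error in the estimated digit sums, and put $\omega(\boldsymbol\xi)=\sum_i\ln(1+|\xi_i|)$. The following bounds hold in probability, uniformly in the data.

- Channel noise contributes at most $2T\eta_s+o(T)$ to $\omega$.
- Suppose $b>1$. The overdue sets of interior frames form a finitely dependent sequence. Each has the same law as the selected sets, which are i.i.d. There are only $2^K$ possible sets, so the law of large numbers leaves $o(T)$ frames unserved. These contribute $o(T)$.
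- Suppose $b\le1$. Each overdue pair $(k,i)$ contributes at most $\ln(1+4a^r)\le r\ln(5a)$. Since $K\le2K_b$, the total is at most $2TK_b\delta\ln(5a)+o(T)$.

Put $\eta=2\eta_s+2K_b\delta\ln(5a)$ and fix $\varepsilon>0$. With probability tending to one, $\omega(\boldsymbol\xi)\le(\eta+\varepsilon)T$.

*Correction.* For $\lambda\ge3$ we have $\sum_{z\in\mathbb Z}(1+|z|)^{-\lambda}\le1+2^{2-\lambda}$. The number of integer vectors with $\omega\le(\eta+\varepsilon)T$ is therefore at most
$$e^{\lambda(\eta+\varepsilon)T}(1+2^{2-\lambda})^{2T}\le e^{(\psi+\lambda\varepsilon)T}.$$
Choose a prime $\pi$ between $e^{(\psi+\lambda\varepsilon+\varepsilon)T}$ and twice that number. The entries of the listed vectors are smaller than $e^{(\eta+\varepsilon)T}$ in magnitude. For large $T$, distinct listed vectors thus remain distinct modulo $\pi$. A uniformly random linear form modulo $\pi$ separates $\boldsymbol\xi$ from all the others, except with probability $e^{-\varepsilon T}$.

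The sum of the devices' hash values determines the hash of $\boldsymbol\xi$. By the definition of $E_0$, these $K$ integers below $\pi$ can be added exactly in $(2+\varepsilon)(\ln\pi)/E_0$ further rounds. This takes vanishing error probability and respects the power and control constraints.

The BS now knows all digit sums, and hence knows $\sum_kv_k$ up to the final residuals. With probability tending to one, every device is unblocked in one of the last $\sqrt T$ refinement rounds. The optimality gap is then at most $e^{-2T\ln a+o(T)}$. Counting the rounds of all three phases and letting $\varepsilon\to0$ gives
$$E_0\ge\frac{2\ln a}{1+1/r+2\psi/E_0}.$$
Rearranging proves (7). ∎

### B. Proof of Proposition 3

We need an erasure-robust frame in the sense of [20], and include the standard construction. Let $\mathbf G$ be an $L\times m$ standard Gaussian matrix. Put $l=\lceil L/4\rceil$ and $\tau=10^{-5}$.

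For a unit vector $\mathbf u$ and a set $\mathcal I$ of $l$ rows, the Chernoff bound gives
$$\Pr\{\|\mathbf G_{\mathcal I}\mathbf u\|\le\tau\sqrt l\}\le(e\tau^2)^{L/8}.$$
The unit sphere has a $\tau/12$-net of size at most $(25/\tau)^{L/8}$. A union bound over the net and the at most $2^L$ sets gives failure probability at most $(6400e\tau)^{L/8}<0.18$. Also $\|\mathbf G\|\le3\sqrt L$, except with probability $e^{-L/2}$.

Hence some $\mathbf G$ has $\|\mathbf G\|\le3\sqrt L$ and $\|\mathbf G_{\mathcal I}\mathbf u\|\ge\tau\sqrt L/4$ for all $\mathcal I$ and all unit $\mathbf u$. Put $\mathbf H=(\mathbf G^{\mathsf T}\mathbf G)^{-1/2}\mathbf G^{\mathsf T}$. Its rows are orthonormal, and every $m\times l$ submatrix has smallest singular value at least $\kappa=\tau/12$.

The virtual channels therefore have independent unit Gaussian noise. A virtual input $\mathbf y$ costs energy at most $\|\mathbf y\|^2/\kappa^2$, so each virtual channel may use power $\kappa^2P$. A device is virtually blocked with probability
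$$p'=\Pr\{\mathrm{Bin}(L,q)<L/4\}\le e^{-LD(3/4\|p)}\le p^{L/6},$$
where $D$ is binary relative entropy. The last step holds because $D(3/4\|p)-\frac16\ln\frac1p$ decreases on $(0,\frac12]$ and is positive at $\frac12$.

Quantize $v_k+\frac12$ to an integer and split its digits into $m$ strings of equal length. Add the integers represented by each string exactly, using an online scheme on one virtual channel. The $m$ sums determine the sum of the quantized values. The resulting exponent is $(m/L)E_0(p',\kappa^2P)$, and $m/L\ge1/16$. ∎

## Appendix D: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Fix $\varepsilon\in(0,q)$.

*Upper bound.* In Proposition 1, take $\rho=0$ and
$$n=\Big\lfloor\frac{K_b}{\ln^3K_b}\Big\rfloor,\qquad j=\Big\lfloor\frac n{\ln K_b}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{(1-\varepsilon)\ln j}{\ln(1/p)}\Big\rfloor .$$
Each summand on the left of (4) is at least $1-e^{-j^\varepsilon}$. Since $b/K\le1/K_b$ whenever $K_b>2$, the bracket on the right tends to one. For large $K_b$ and all $P\ge1$, we have $\Lambda\le\ln(K_bP)$. Finally, $\ln j\sim\ln K_b$. Therefore
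$$E_0\le\frac{1+o(1)}{1-\varepsilon}\,\ln\frac1p\cdot\frac{\ln(K_bP)}{\ln K_b}.$$

*Lower bound.* Choose $\lambda$, and then $s$, so that $2\lambda\eta_s+2^{3-\lambda}\le\varepsilon$. Put $P_0=52s^2/(p\varepsilon)$. For $P\ge P_0$, take
$$r=\Big\lceil\frac{(1+\varepsilon)\ln K_b}{\ln(1/p)}\Big\rceil,\qquad a^2=\frac{1-\varepsilon}p\Big(\frac P{P_0}\Big)^{1/r}.$$
Then $a>1$ and $\sum_{u\le r}p^{u-1}a^{2u}\le P/(P_0p\varepsilon)$. Also $\delta\le3rK_b^{-1-\varepsilon}$, so $K_b\delta$ and $K_bH_2(\delta)$ tend to zero. Thus (6) holds for large $K_b$, and (7) gives
$$E_0\ge(1-o(1))\Big[\ln\frac{1-\varepsilon}p+\frac{\ln(P/P_0)}r\Big]-2\varepsilon-o(1).$$
Letting $\varepsilon\to0$ in both bounds proves (3). ∎

### B. Proof of Theorem 2

*Upper bound.* By (9), $E_\rho\le2\ln P$. If $K_b<4$, then $\Psi_\rho\ge\frac12\ln P$, and this suffices.

Otherwise take $n=j=\lfloor\sqrt{K_b}\rfloor$ and $\ell=1+\lfloor\ln j/\ln(1/p)\rfloor$. Each summand in (4) is at least $1-1/e$. Moreover,
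$$\ell\ge\frac{\ln K_b}{4\ln(1/p)},\qquad \ell\sqrt{\frac{2bj}K}\le(1+\log_2j)\sqrt{\frac2j}\le3,\qquad \Lambda\le2\ln(K_bP).$$
The bracket in (4) is at most $6(\rho+1)$. Hence
$$E_\rho\le76(\rho+1)\ln\frac1p\cdot\frac{\ln(K_bP)}{\ln K_b}.$$

*Lower bound for $\rho=0$.* For a large universal constant $c$, take $\lambda=9$, $s^2=\sqrt P/208$ and
$$r=\Big\lceil\frac{c\ln K_b}{\ln(1/p)}\Big\rceil,\qquad a^2=\max\big\{\min(p^{-1/2},P^{1/2}),\ P^{1/(2r)}\big\}.$$
Either value of $a^2$ gives $\sum_{u\le r}p^{u-1}a^{2u}\le4\sqrt P$, so the power condition in (6) holds.

Next, $\delta\le4p^{r/2}\le4K_b^{-c/2}$. A large $c$ therefore makes $K_b\delta$ and $K_bH_2(\delta)$ as small as desired, uniformly in $K_b\ge2$. We also have $\ln a\ge\frac14\ln2$, and $\eta_s\to0$ as $P\to\infty$. Thus, for $P$ above a universal constant $P_1$, all of (6) holds and $\psi\le\frac12\ln a$. By (7), $E_0\ge\frac12\ln a$.

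Since $r\le2\max\{1,c\ln K_b/\ln(1/p)\}$,
$$\ln a\ge\max\Big\{\frac14\min\Big(\ln P,\ln\frac1p\Big),\ \frac1{8c}\min\Big(\ln P,\frac{\ln(1/p)\ln P}{\ln K_b}\Big)\Big\}\ge\frac{\Psi_0}{16c}.$$

For $2\le P<P_1$, use a fraction $P/P_1$ of the rounds at power $P_1$. This gives an exponent bounded below by a positive universal constant, while $\Psi_0\le\ln P_1$.

*Lower bound for general $\rho$.* If $\rho<7$ or $P<\kappa^{-4}$, then $\Psi_\rho$ is within a universal factor of $\Psi_0$, and $E_\rho\ge E_0$ suffices.

Otherwise apply Proposition 3 and the online lower bound. Here $p'\le\frac12$, $\ln(1/p')\ge\frac{\rho+1}6\ln(1/p)$ and $\kappa^2P\ge\sqrt P$. The value of $\Psi_0$ for the virtual channel is therefore at least $\Psi_\rho/12$. ∎

## Appendix E: Proof of Theorem 3

Only the last inequality needs proof. The hybrids of Appendix B cannot be used, because silencing one device now changes the inputs of the others.

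Use the data of Appendix A and a uniformly random order of the devices. Fix $(R,\text{order},S^T)$, so that $X_{k,t}$ is a function of $(W_k,Y^{t-1})$. Write $X_{\mathcal H,t}=\sum_{k\in\mathcal H}X_{k,t}$, and define
$$J(\mathcal H)=I(W_{\mathcal H};Y^T\mid W_{\mathcal H^c}),\qquad f_t(\mathcal H)=h(Y_t\mid Y^{t-1},U,W_{\mathcal H^c})-h(Z_t).$$
Put $Q(\mathcal H)=\sum_tf_t(\mathcal H)$. Each $f_t$ is nonnegative and nondecreasing in $\mathcal H$. Also $J(\mathcal H)-Q(\mathcal H)=I(U;Y^T\mid W_{\mathcal H^c})$.

Let $J_j$ and $Q_j$ be the expected values for the first $j$ devices. By (2) and (8), for $j\ge1$,
$$J_j\ge Q_j+\mu-o(T),\qquad Q_j\le\frac{Td}2\ln(1+j^2P). \tag{16}$$

Put $\beta=1+\lceil1/p\rceil$, so that $3\le\beta\le p^{-2}$. Let $\ell=\lfloor\ln K_b/(2\ln\beta)\rfloor$. If $\ell=0$, then $\Psi_0\ge\frac14\ln P$ and (9) suffices.

Assume $\ell\ge1$. Put $\Lambda=\ln(e+\beta^{2\ell}P)$ and $\nu=\frac{Td}2\ln2$. Fix $j\in\{1,\beta,\dots,\beta^{\ell-1}\}$. Let $\mathcal B$ be the first $j$ devices and $\mathcal A$ the next $j$. For any $\mathcal A'$ disjoint from $\mathcal B$, define
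$$g_t(\mathcal A')=I\big(W_{\mathcal A'};X_{\mathcal B,t}+Z_t\mid Y^{t-1},U,W_{(\mathcal A'\cup\mathcal B)^c}\big).$$

*Step 1: Splitting the channel.* Throughout this step, condition on $W_{(\mathcal A\cup\mathcal B)^c}$. Write $Z_t=Z'_t+Z''_t$, with independent terms of covariance $\frac12\mathbf I_d$. Put
$$A_t=X_{\mathcal A,t}+Z_t',\qquad B_t=X_{\mathcal B,t}+Z''_t .$$
Then $Y_t$ equals $A_t+B_t$ plus a known function of $Y^{t-1}$. With $\Pi_t=(A^{t-1},B^{t-1})$,
$$h(A_t,B_t\mid\Pi_t)\ge h(A_t\mid\Pi_t,W_{\mathcal B})+h(B_t\mid\Pi_t,W_{\mathcal A}),$$
because $A_t$ and $B_t$ are independent given $(\Pi_t,W_{\mathcal A})$.

The first terms on the right sum to $I(W_{\mathcal A};A^T,B^T\mid W_{\mathcal B})+h(Z^T)-\nu$, and the second terms are symmetric. Data processing gives
$$h(A^T,B^T)\ge J(\mathcal A)+J(\mathcal B)+2h(Z^T)-2\nu. \tag{17}$$

The map from $(A^T,B^T)$ to $(A^T,Y^T)$ is a composition of shears, so it preserves differential entropy. Hence
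$$h(A^T,B^T)\le H(U)+h(Y^T\mid U)+\sum_th(A_t\mid Y^{t-1},U). \tag{18}$$
Conditionally on $(Y^{t-1},U)$,
$$h(A_t)=h(A_t\mid B_t)+I(A_t;B_t)\le h(Y_t)+I(W_{\mathcal A};B_t).$$
Under the same conditioning, $h(B_t)\le h(B_t+Z_t')$. Data processing for the input $X_{\mathcal B,t}$ gives
$$h(B_t\mid W_{\mathcal A})\ge h(B_t+Z_t'\mid W_{\mathcal A})-\frac d2\ln2 .$$
Thus $I(W_{\mathcal A};B_t\mid Y^{t-1},U)\le g_t(\mathcal A)+\frac d2\ln2$.

The right side of (18) is therefore at most
$$H(U)+2Q(\mathcal A\cup\mathcal B)+2h(Z^T)+\sum_tg_t(\mathcal A)+\nu .$$
Combining this with (8), (16) and (17) yields
$$\mu\le2(Q_{2j}-Q_j)+\sum_t\mathbb Eg_t(\mathcal A)+3\nu+o(T). \tag{19}$$

*Step 2: Replacing $\mathcal A$ by blocked devices.* Let $\mathcal D$ be the $(\beta-1)j$ devices that follow $\mathcal B$. Let $\mathcal A_t^*$ be the first $j$ members of $\mathcal D$ that are blocked in round $t$. If there are fewer than $j$, let $\mathcal A_t^*$ be empty. These devices contribute nothing to $Y_t$, so
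$$f_t(\mathcal B\cup\mathcal D)-f_t(\mathcal B)\ge f_t(\mathcal B\cup\mathcal A_t^*)-f_t(\mathcal B)=g_t(\mathcal A_t^*). \tag{20}$$

Now evaluate $g_t(\cdot)$ at a fixed value of $Y^{t-1}$. The posterior of the data depends only on $(R,S^{t-1},Y^{t-1})$. Hence $g_t(\cdot)$ is determined by
$$\Omega_t=(R,\text{order},S^{t-1},Y^{t-1},C_t,S_{\mathcal B,t}).$$
Its values lie between $0$ and
$$\Gamma_t=\frac d2\ln\Big(1+\frac1d\,\mathbb E\big[\|X_{\mathcal B,t}\|^2\mid\Omega_t\big]\Big).$$
Lemma 1(c) gives $\sum_t\mathbb E\Gamma_t^2\le T(d\Lambda/2)^2$. Lemma 1(a), with $V=(R,S^{t-1},Y^{t-1})$, gives $\sum_tI(S_{\mathcal D,t};\Omega_t)\le\beta jbT/K$.

Replace $S_{\mathcal D,t}$ by an independent copy. The number of blocked members is binomial with mean at least $j$. It is therefore at least $j$ with probability at least $\frac12$. On that event, the positions of $\mathcal A_t^*$ are independent of $\Omega_t$. Since the order is uniform, each such set of positions gives the mean $\mathbb Eg_t(\mathcal A)$.

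Lemma 1(b) and (20) now give
$$\sum_t\mathbb Eg_t(\mathcal A)\le2(Q_{\beta j}-Q_j)+Td\Lambda\sqrt{b\beta^\ell/K}. \tag{21}$$

*Step 3: Summing over scales.* We have $b\beta^\ell/K\le\beta^{-\ell}\le\ell^{-2}$ and $Q_{2j}\le Q_{\beta j}$. Thus (19) and (21) imply
$$\mu\le4(Q_{\beta j}-Q_j)+3\nu+Td\Lambda/\ell+o(T).$$
Sum over the $\ell$ values of $j$, and use $Q_{\beta^\ell}\le Td\Lambda/2$. This gives $E\le3\ln2+6\Lambda/\ell$.

Finally, $\Lambda\le2\ell\ln\beta+2\ln P$, $1/\ell\le4\ln\beta/\ln K_b$ and $\ln\beta\le2\ln(1/p)$. Hence
$$E\le96\ln\frac1p\,\Big(1+\frac{\ln P}{\ln K_b}\Big).$$
Together with (9), this proves the theorem. ∎
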